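# The Cost of the Optimal Sampler for Diverse TSP Solutions: Counting, Sampling, and Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lo, Wang, Chen and Yang identify the uniform distribution on the tours within a factor $c$ of optimal as the best sampler for the Diverse Traveling Salesman Problem. They price every other sampler by its non-uniformity $\Delta$. We ask how close to this optimum a polynomial-time sampler can get.

Measured by $\Delta$, the answer is $\exp((n/c)^{1\pm o(1)})$ for $2\le c\le n^{1-\varepsilon}$. The upper bound holds in every metric. The lower bound holds already in the plane and for every polynomial-size network, unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$.

Measured by Jaccard distance, the optimum can be approached. We give a polynomial-time sampler whose error vanishes as $c\to\infty$ in the plane, and as $c/\ln n\to\infty$ in every metric. The logarithm is necessary unless $\mathrm{NP}=\mathrm{RP}$. Under the same assumption, the best factor for counting the feasible tours of a general metric is $\exp(\Theta(\frac nc\ln\frac nc))$.

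All of these results rest on one fact: a permanent counts the tours within a budget, up to a polynomial factor and a shift of $3/2$ in $c$.

## 1 Introduction

A common way to obtain diverse solutions is to draw a pool of good ones and keep a few that lie far apart. Lo et al. [2026] analyze this scheme for the Diverse Traveling Salesman Problem (D-TSP). Its feasible region $\Omega_c$ consists of the $N_c$ tours that cost at most $c$ times the optimum. They prove that the uniform distribution on $\Omega_c$ is minimax optimal, and that any other sampler needs $\Delta$ times as many draws in the worst case. They then rule out rejection from uniformly random tours, and train a network towards the uniform target.

Their analysis counts samples and leaves aside the computation behind each one. In this work we ask what a sampler can achieve when it must run in polynomial time, as a trained network does. The hardness of the TSP does not settle this. For $c\ge3/2$ a feasible tour is easy to find [Christofides 1976], and for $c\ge n/2$ every tour is feasible. One might therefore expect uniform sampling to be easy at any generous tolerance. It is not, and the difficulty is governed by the ratio $n/c$.

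**Contributions.**

- **A permanent counts short tours.** We approximate in polynomial time a quantity that lies between $N_c$ and $(3n)^7N_{c+3/2}$ in every metric (Theorem 4.3).
- **Our first sampler is flat on $\Omega_c$.** Up to a polynomial factor, it has $\Delta\le\lceil4n/c\rceil^{2n/c}$ in every metric and $\Delta\le e^{O(n/c)}$ in the plane (Theorem 5.2).
- **This is essentially optimal.** In the plane, $\Delta\le\exp((n/c)^{1-\varepsilon})$ is impossible unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, whatever the training procedure. Uniform sampling stays NP-hard up to $c=n^{1-\varepsilon}$ (Theorem 5.3).
- **Our second sampler is close to uniform in Jaccard distance.** It always returns a feasible tour. Its error is $\tilde O(c^{-1/4})$ in the plane, and vanishes in every metric when $c/\ln n\to\infty$ (Theorem 6.1).
- **In general metrics, two further bounds are tight.** Unless $\mathrm{NP}=\mathrm{RP}$, the Jaccard error cannot vanish when $c=O(\ln n)$, and our counting factor is optimal up to a constant in the exponent (Theorem 6.4).

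## 2 Related Work

**Sampling for diversity.** Lo et al. [2026] show that their policy class can represent the uniform sampler, without bounding the size of the policy. Their lower bound concerns the number of draws from a given distribution. Goswami et al. [2026] study the diversity of uniformly random matroid bases, where efficient sampling is available. We know of no earlier bound on the $\Delta$ attainable in polynomial time for tours.

**Permanents and tours.** Dyer et al. [1998] approximately count Hamiltonian cycles in dense graphs through cycle covers. Vishnoi [2012] and Singh and Vishnoi [2014] use random cycle covers to look for one short tour. The closest work is Barvinok [2013]. For matrices with entries in $[\delta,1]$, with $\delta$ fixed, he shows that Hamiltonian cycles carry an $n^{-O(\ln n)}$ share of the permanent.

Our Lemma 4.1 uses the same patching map as Barvinok. We number the cities along an optimal tour and read the map as Foata's bijection [Foata and Schützenberger 1970]. This lets the triangle inequality replace his lower bound on the entries. To pass from weighted sums to a hard budget, we adapt the alternating-cycle encoding of Jerrum and Sinclair [1989].

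**Hardness of sampling.** Sampling can be harder than finding or optimizing [Jerrum et al. 1986; Talwar 2019]. Our reductions borrow the heat reservoir of statistical mechanics. A lower bound on $\Delta$ concerns algorithms with exponentially small success probability, as studied by Paturi and Pudlák [2010], and we use a form of the direct product theorem of Drucker [2013]. In view of the recent subexponential algorithms for the TSP [Wu et al. 2026], we make no exponential-time hypothesis.

## 3 Problem Definition

We follow the notation of Lo et al. [2026]. Table 1 lists the main symbols.

*Table 1. Notation.*

| Symbol | Meaning |
|---|---|
| $V$, $n$, $w$ | cities, their number, and the metric |
| $C(\pi)$, $C^*$ | cost of a tour, optimal cost |
| $B$, $c=B/C^*$ | budget, tolerance |
| $N(x)$, $P(x)$ | numbers of tours and of permutations of cost at most $x$ |
| $\Omega_c$, $N_c=N(B)$ | feasible region and its size |
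| $\Delta(\mu)$, $W(\mu)$ | non-uniformity and Jaccard error of a sampler |
| $Z(\beta)$, $F(x)$ | a permanent and its Chernoff bound (Section 4) |
| $\xi$ | the rate defined in Equation 1 |

### 3.1 Tours and budget

An instance consists of a metric $w$ on a set $V$ of $n\ge3$ cities and a budget $B\ge C^*$. A tour is an undirected Hamiltonian cycle. The algorithm is given $B$, but not $C^*$ or $c$. Every distance is at most $C^*/2$, so we assume $c\le n/2$.

Let $\lambda\ge1$ be a known bound on the doubling dimension: every ball is covered by $2^\lambda$ balls of half the radius. Put

$$\gamma=\min\{\ln\lceil4n/c\rceil,\ 12\lambda\},\qquad \xi=\gamma/c.\tag{1}$$

Thus $\xi=O(\ln(n/c)/c)$ in every metric and $\xi=O(1/c)$ in the plane. Always $\xi\ge2/c\ge4/n$.

### 3.2 Two ways of being close to uniform

A *sampler* is a randomized algorithm that returns a tour or fails. We write $\mu(\pi)$ for the probability that one call returns $\pi$.

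**Definition 3.1 (Non-uniformity).** $\Delta(\mu)=\bigl(N_c\min_{\pi\in\Omega_c}\mu(\pi)\bigr)^{-1}$.

This is the quantity of Lo et al., except that discarded draws are charged. Without that charge, exponentially slow rejection would score $\Delta=1$. The two versions agree up to a polynomial factor whenever a feasible tour appears with inverse-polynomial probability.

Two tours with $a$ common edges have Jaccard distance $d=2(n-a)/(2n-a)$, so

$$(n-a)/n\ \le\ d\ \le\ 2(n-a)/n.\tag{2}$$

**Definition 3.2 (Jaccard error).** For a sampler that never fails, $W(\mu)$ is the minimum of $\mathbb E\,d(\pi,\pi')$ over all couplings of $\pi\sim\mu$ with a uniform $\pi'\in\Omega_c$.

For the lower bounds, call a function $c(n)$ *admissible* if it is rational, non-decreasing and computable in time $\mathrm{poly}(n)$, and if $2\le c(n)\le n^{1-\varepsilon}$ for some $\varepsilon>0$ and all large $n$. We then write $\nu=n/c(n)$.

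**Remark 3.3 (Precision).** We describe the algorithms with exact arithmetic. Finite precision suffices for Euclidean lengths: the budget test of Section 5 may err slightly towards acceptance without increasing $\Delta$, and that of Section 6 may err slightly towards rejection.

## 4 Counting Tours through Permutations

Give each permutation $\sigma$ of $V$ the cost $C(\sigma)=\sum_u w(u,\sigma(u))$. Fixed points are allowed and cost nothing. Define

$$Z(\beta)=\sum_\sigma e^{-\beta C(\sigma)}=\operatorname{per}\bigl(e^{-\beta w(u,v)}\bigr)_{u,v},\qquad F(x)=\inf_{\beta\ge0}e^{\beta x}Z(\beta).$$

On $[0,\infty)$ we have $1\le F\le n!$, and $\ln F$ is concave and non-decreasing. For $x<0$ we have $F(x)=0$. Each tour gives two permutations, so

$$2N(x)\le P(x)\le F(x).\tag{3}$$

This section reverses both inequalities at the price of a larger budget.

### 4.1 Patching along an optimal tour

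**Lemma 4.1 (Patching).** $P(x)\le2n\,N(x+C^*)$ for every $x$.

*Proof.* Number the cities along an optimal tour. Write each cycle of $\sigma$ starting from its largest city, its *leader*. List the cycles so that their leaders satisfy $\ell_1<\dots<\ell_r$, and erase the parentheses. The resulting word determines $\sigma$, because the leaders are its left-to-right maxima. Close the word into a tour. Each tour comes from $2n$ words.

Let $z_i$ be the last city of the $i$th cycle. The tour replaces the step $z_i\to\ell_i$ by $z_i\to\ell_{i+1}$, with indices modulo $r$. This adds at most $\sum_iw(\ell_i,\ell_{i+1})$ to the cost. That sum is the length of a shortcut of the optimal tour, so it is at most $C^*$. ∎

The optimal tour appears only in the proof. The same map shows that the $n$-cycles carry at least an $e^{-\beta C^*}/n$ share of $Z(\beta)$, with equality at $\beta=0$.

### 4.2 From a temperature to a budget

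The bound $P\le F$ could be poor if the weighted distribution skipped over the costs near $x$. We show that it cannot skip far. View permutations as perfect matchings between rows and columns, and give any matching $\rho$ the weight $e^{-\beta C(\rho)}$. Write $Z=Z(\beta)$, and let $Z_{uv}$ be the total weight of the matchings that miss exactly row $u$ and column $v$.

**Lemma 4.2 (Holes are cheap).** $Z_{uv}\le\sqrt2\,Z$ for all $u,v$.

*Proof.* Diagonal edges have weight one, so $Z_{uu}\le Z$. For $u\ne v$, superimpose a matching counted by $Z_{uv}$ and one counted by $Z_{vu}$. The alternating path from row $u$ ends at column $v$ or at row $v$. Swapping the two matchings along this path is injective and preserves the product of their weights. Hence

$$Z_{uv}Z_{vu}\le ZZ'+Z_{uu}Z_{vv},$$

where $Z'$ is the weight of the matchings that miss rows $u,v$ and columns $u,v$. Adding two diagonal edges shows $Z'\le Z$, and $Z_{uv}=Z_{vu}$ by symmetry. ∎

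**Theorem 4.3 (A permanent counts short tours).** For every metric and every $x\ge0$,

$$2N(x)\ \le\ F(x)\ \le\ (3n)^7\,N\bigl(x+\tfrac32C^*\bigr).$$

*Proof.* Only the upper bound remains. If $P(x)\ge n!/2$, then $F(x)\le2P(x)$ and Lemma 4.1 suffices. Otherwise consider the share of $Z(\beta)$ carried by permutations of cost at most $x$. It is continuous in $\beta$, is below $1/2$ at $\beta=0$, and tends to one. Fix $\beta>0$ at which it equals $1/2$.

Call a permutation *short* if each of its edges has weight at least $1/(6n^2)$. By Lemma 4.2, the permutations using an edge $(u,v)$ weigh at most $\sqrt2e^{-\beta w(u,v)}Z$ in total. So the permutations that are not short weigh at most $Z/4$. The pairs $(\sigma,\tau)$ of short permutations with $C(\sigma)\le x<C(\tau)$ therefore have total product weight at least $Z^2/16$.

Transform $\sigma$ into $\tau$ one alternating cycle at a time, ordering the cycles by their smallest row. Let the current cycle have edges $e_1,f_1,\dots,e_k,f_k$ in order from that row, with $e_i\in\sigma$ and $f_i\in\tau$. On this cycle pass through the matchings

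$$\{f_1,\dots,f_{j-1},e_{j+1},\dots,e_k\},\qquad j=1,\dots,k,$$

and then add $f_k$. Let $\rho$ be the last matching in the whole sequence that costs at most $x$. Each step adds at most one edge of $\tau$, so $\rho$ has weight at most $6n^2e^{-\beta x}$.

Let $\rho'$ be the complement of $\rho$ in the multiset $\sigma\uplus\tau$. If $\rho$ is at stage $j$ of a cycle, also remove $e_1$ and $f_j$ from $\rho'$. Both $\rho$ and $\rho'$ are then matchings with at least $n-1$ edges. Edge weights are at most one, so the product of their weights is at least that of $\sigma$ and $\tau$.

The map $(\sigma,\tau)\mapsto(\rho,\rho')$ is at most $4n$-to-one. Indeed, there are at most two ways to restore the removed edges, at most $n$ values for the number of completed cycles, and two ways to split the current cycle between $\sigma$ and $\tau$.

By Lemma 4.2, all possible $\rho'$ together weigh at most $(1+\sqrt2n^2)Z\le2n^2Z$. Completing $\rho$ to a permutation costs at most $C^*/2$, so there are at most $(n+1)P(x+C^*/2)$ possible $\rho$. Hence

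$$Z^2/16\ \le\ 4n\cdot6n^2e^{-\beta x}\,(n+1)P(x+C^*/2)\cdot2n^2Z.$$

Since $n+1\le4n/3$, this gives $F(x)\le e^{\beta x}Z\le1024\,n^6P(x+C^*/2)$. Lemma 4.1 and $2048\le3^7$ finish the proof. ∎

### 4.3 How fast the feasible region grows

To turn the shift of the budget into a factor, we bound the slope of $\ln F$.

**Lemma 4.4 (Growth).** $F(B)\le e^{\gamma n}F(B/4)$.

*Proof.* Suppose $V$ is split into cells $V_i$ of sizes $n_i$ and diameter at most $B/(4n)$. Every permutation that preserves the cells costs at most $B/4$, so $F(B/4)\ge\prod_in_i!$. We use two such partitions.

First, cut an optimal tour into $m=\lceil4n/c\rceil$ arcs of equal length. Then $F(B)\le n!\le m^n\prod_in_i!$.

Second, put $r=B/(8n)$ and take a maximal set of centres with pairwise distances above $r$. Assign each city to a nearest centre, and let $\beta=\lambda/r$. Divide each column of the matrix by the size of its cell, and bound the permanent by the product of the row sums. This gives

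$$Z(\beta)\le\prod_in_i^{n_i}\cdot\prod_u\sum_ie^{-\beta w(u,V_i)},$$

where $w(u,V_i)=\min_{v\in V_i}w(u,v)$. A ball of radius $r/2$ contains at most one centre, so at most $(4(t+1))^\lambda$ cells come within distance $tr$ of $u$. Each inner sum is therefore at most

$$\sum_{t\ge1}\bigl(4(t+1)e^{-(t-1)}\bigr)^\lambda\le\Bigl(\sum_{t\ge1}4(t+1)e^{-(t-1)}\Bigr)^\lambda\le e^{3\lambda}.$$

As $\beta B=8\lambda n$ and $n_i^{n_i}\le e^{n_i}n_i!$, we obtain $F(B)\le e^{12\lambda n}\prod_in_i!$. ∎

**Corollary 4.5.** If $c\ge2$ and $t\ge0$, then $F(B+tC^*)\le(3n)^7e^{(2+4t/3)\xi n}N_c$. If $c\ge3/2$, then $F(B)\le(3n)^7(n!)^{3/(2c)}N_c$.

*Proof.* Theorem 4.3 gives $F(B-\frac32C^*)\le(3n)^7N_c$. For $c\ge2$, concavity bounds the average slope of $\ln F$ on $[B-\frac32C^*,B+tC^*]$ by its average slope on $[B/4,B]$. By Lemma 4.4 the latter is at most $4\xi n/(3C^*)$. For the second claim, compare instead with $[0,B]$, where the average slope is at most $\ln(n!)/B$. ∎

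## 5 Hitting Every Feasible Tour

### 5.1 A flat sampler

The quantities of Section 4 can be approximated thanks to a classical result.

**Theorem 5.1 (Jerrum et al. 2004).** Let $A$ be a non-negative rational matrix with positive permanent. Then $\operatorname{per}A$ has a fully polynomial randomized approximation scheme. Moreover, a permutation can be drawn with probability proportional to $\prod_uA_{u\sigma(u)}$, up to total variation distance $\delta$, in time polynomial in the input size and $\ln(1/\delta)$.

Our first sampler has three steps.

1. For $\beta=j/B$ with $j=0,\dots,\lceil\ln n!\rceil$, estimate $e^{\beta B}Z(\beta)$ within one percent. Let $\widetilde N$ be the smallest estimate, and keep the $\beta$ that attains it.
2. Draw a permutation $\sigma$ with probability proportional to $e^{-\beta C(\sigma)}$.
3. If $\sigma$ is a single cycle of cost at most $B$, return its tour with probability $e^{-\beta(B-C(\sigma))}$. In all other cases, fail.

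**Theorem 5.2 (Sampling and counting).** Let $c\ge2$. The sampler runs in polynomial time, and gives every feasible tour the same probability up to a factor $1\pm2^{-n}$. It satisfies

$$\Delta(\mu)\le2(3n)^7e^{2\xi n}.$$

With probability at least $0.99$,

$$N_c\ \le\ \widetilde N\ \le\ 3(3n)^7\min\{N_{c+3/2},\ e^{2\xi n}N_c\}.$$

For $c\ge3/2$, the same statements hold with $(n!)^{3/(2c)}$ in place of $e^{2\xi n}$.

*Proof.* Since $Z\ge1$ and $Z(0)=n!$, the infimum defining $F(B)$ may be restricted to $\beta B\le\ln n!$. Rounding $\beta$ up to the grid loses a factor of at most $e$. With probability $0.99$ all estimates are accurate. On that event $0.99F(B)\le\widetilde N\le3F(B)$, and the chosen $\beta$ satisfies $e^{\beta B}Z(\beta)\le3F(B)$.

We have $\beta w(u,v)=O(n\ln n)$, so each permutation has probability at least $e^{-\mathrm{poly}(n)}$ in Step 2. Theorem 5.1 therefore implements that step with pointwise relative error $2^{-n}$.

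Given $\beta$, each feasible tour is returned with probability $(1\pm2^{-n})\,2e^{-\beta B}/Z(\beta)$. Averaging over $\beta$ gives flatness, and also $\mu(\pi)\ge1/(2F(B))$ on $\Omega_c$. Now apply Theorem 4.3 and Corollary 4.5. ∎

Repeating until success yields an almost exactly uniform tour after at most $\Delta$ calls in expectation. This takes polynomial time when $c\ge n\ln\ln n/\ln n$, and in the plane when $c\ge n/\ln n$. Theorem 5.2 also makes the first end-to-end guarantee of Lo et al. explicit: $\Delta N_c\ln(k/\delta)$ calls capture an optimal set of $k$ tours with probability $1-\delta$, with no training.

### 5.2 A matching lower bound

**Theorem 5.3 (Lower bound in the plane).** Fix an admissible $c(n)$ and $\varepsilon>0$. Consider planar Euclidean instances with $B=c(n)C^*$, where $C^*$ is supplied with the input.

1. Unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, no family of polynomial-size randomized circuits achieves $\Delta(\mu)\le\exp(\nu^{1-\varepsilon})$ on all large instances.
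2. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time sampler is within total variation distance $1-n^{-O(1)}$ of uniform on all large instances.

Appendix B contains the proof. The instance has a small hard *core*, and a *reservoir* consisting of all other cities, packed on a short segment. The reservoir adds nothing to $C^*$. However, its number of orderings grows by a factor $e^{\Omega(n/c)}$ for each further $C^*$ of budget it receives. A uniform tour therefore spends nearly all its slack in the reservoir and crosses the core almost optimally.

Theorems 5.2 and 5.3 together identify the optimal $\ln\Delta$ as $(n/c)^{1\pm o(1)}$, both in the plane and in general metrics. The first part of Theorem 5.3 applies to circuits, so it covers any polynomial-size network with finite-precision weights, however long it is trained.

## 6 Sampling up to Jaccard Distance

The core in Theorem 5.3 holds only a small fraction of the cities. A tour can be wrong on the whole core and still share most of its edges with a uniform tour. Since D-TSP compares tours only through shared edges, it is natural to ask for small $W$ instead of small $\Delta$.

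### 6.1 Independent labels and completion

Assume $c\ge2$ and $\xi\le1$. Christofides' algorithm gives a tour of cost at most $\frac32C^*$, and hence $c$ up to a constant factor. Choose an integer $b=\Theta(\xi^{-1/2})$ with $b\le n$. Cut that tour into $m=\lceil n/b\rceil$ blocks $V_i$ of consecutive cities, of sizes $n_i\le b$. Then

$$\sum_in_i\operatorname{diam}(V_i)\le2bC^*.\tag{4}$$

The *label* of a city under a permutation is the index of the block containing its successor. Let $p^*$ maximize $H(p)=-\sum_{u,i}p_{ui}\ln p_{ui}$ over $p\ge0$ subject to

$$\sum_ip_{ui}=1,\qquad\sum_up_{ui}=n_i,\qquad\sum_{u,i}p_{ui}\,w(u,V_i)\le B.\tag{5}$$

The objective is strongly concave, so $p^*$ can be computed to $\ell_1$ error $n^{-3}$ in polynomial time. This changes the output law by at most $n^{-3}$ in total variation, and we ignore it. The second sampler is as follows.

1. Draw labels $X'_u\sim p^*_u$ independently.
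2. Change as few labels as possible so that label $i$ occurs $n_i$ times. Call the result $X''$.
3. Draw a uniform permutation $\sigma'$ with labels $X''$.
4. Keep the arcs $(u,\sigma'(u))$ with $X''_u=X'_u$, and delete one arc from each cycle that remains. This leaves disjoint paths covering $V$, possibly including single cities.
5. Complete the paths to a tour by Lemma 6.2 below. If it exceeds the budget, delete a longest path edge and repeat this step.

**Theorem 6.1 (Jaccard guarantee).** This sampler runs in polynomial time, always returns a tour of $\Omega_c$, and satisfies

$$W(\mu)=O\bigl(\xi^{1/4}\sqrt{\ln(2/\xi)}\bigr).$$

### 6.2 Analysis

We need two standard lemmas. The first is the rural-postman form of Christofides' algorithm [Frederickson 1979].

**Lemma 6.2 (Completion).** Disjoint paths covering $V$, of total cost $L$, extend in polynomial time to a tour of cost at most $L+\frac32C^*$.

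*Proof.* Treat each non-trivial path as one edge between its endpoints. Add a minimum spanning tree on the endpoints of all paths, at cost at most $C^*$. Add a minimum perfect matching on the odd-degree vertices, at cost at most $C^*/2$. Follow an Euler circuit and shortcut between consecutive paths, taking each single-city path at its first visit. ∎

**Lemma 6.3 (Entropy bound).** If $S$ is doubly stochastic and $\sum_{u,v}S_{uv}w(u,v)\le x$, then $\ln F(x)\ge H(S)-n$.

*Proof.* Fix $\beta$. By Sinkhorn [1964], $e^{-\beta w(u,v)}=y_uz_vD_{uv}$ for a doubly stochastic $D$ and positive $y,z$. The van der Waerden bound gives $\operatorname{per}D\ge n!/n^n\ge e^{-n}$ [Egorychev 1981; Falikman 1981]. Since $\sum S_{uv}\ln(S_{uv}/D_{uv})\ge0$,

$$\ln Z(\beta)+n\ \ge\ \sum_u\ln(y_uz_u)\ \ge\ H(S)-\beta x.\qquad∎$$

We also use the inequality of Marton [1986]. If $R$ is a product law on $n$ coordinates and $R'$ is any law, the two can be coupled so that their expected Hamming distance $d_H$ is at most $\sqrt{n\,\mathrm{KL}(R'\|R)/2}$.

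*Proof of Theorem 6.1.* Step 5 stops at the latest when no path edges remain, because $B\ge\frac32C^*$. Let $\sigma$ be a uniform feasible tour with a uniform orientation, and let $X$ be its label vector. We show that $\sigma$ is close to a product law in entropy, and then couple it with the sampler.

*Entropy.* Let $R$ be the law of $X'$, and let $K_1$ be the divergence of the law of $X$ from $R$. Let $K_2$ be the expected divergence of the law of $\sigma$ given $X$ from the uniform law on the $\prod_in_i!$ permutations with labels $X$.

The marginals $p$ of $X$ satisfy Equation 5. First-order optimality of $p^*$ gives $-\sum p_{ui}\ln p^*_{ui}\le H(p^*)$ [Csiszár 1975]. Thus $K_1\le H(p^*)-H(X)$, while $K_2=\sum_i\ln n_i!-H(\sigma\mid X)$. Adding them,

$$K_1+K_2\ \le\ K:=H(p^*)+\sum_i\ln n_i!-\ln(2N_c).$$

Define $S_{uv}=p^*_{ui}/n_i$ for $v\in V_i$. This matrix is doubly stochastic and has entropy $H(p^*)+\sum_in_i\ln n_i$. By Equations 4 and 5 its cost is at most $B+2bC^*$. Lemma 6.3, the bound $k!\le ek(k/e)^k$ and Corollary 4.5 now give

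$$K\ \le\ m\ln(eb)+\ln\frac{F(B+2bC^*)}{N_c}\ \le\ \frac{2n}b\ln(eb)+\Bigl(2+\frac{8b}3\Bigr)\xi n+7\ln(3n).$$

Since $b=\Theta(\xi^{-1/2})$ and $\xi\ge4/n$, we have $K/n=O(\xi^{1/2}\ln(2/\xi))$.

*Coupling.* By Marton's inequality, couple $X$ and $X'$ so that $\mathbb E\,d_H(X,X')\le\sqrt{nK/2}$. The vector $X$ has the correct label counts, so $d_H(X',X'')\le d_H(X,X')$.

A uniform permutation of $k$ objects is a product $(1\,a_1)\cdots(k\,a_k)$ with independent uniform $a_j\le j$, and this representation is unique. Changing one $a_j$ changes the product in at most three places. Apply Marton's inequality to these coordinates in all blocks, given $X$. It couples $\sigma$ with a uniform permutation $\sigma_0$ having labels $X$, and Jensen's inequality gives $\mathbb E\,d_H(\sigma,\sigma_0)\le3\sqrt{nK/2}$. We take this coupling to be independent of $X'$ given $X$.

Choose a permutation $g$ of $V$, depending only on $X$ and $X''$, such that $X''=X\circ g$ and $g$ moves only cities on which $X$ and $X''$ differ. Then $\sigma'=\sigma_0\circ g$ has the law required in Step 3, and $\mathbb E\,d_H(\sigma,\sigma')\le5\sqrt{nK/2}$.

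Every cycle of $\sigma'$ shorter than $n$ contains an arc outside $\sigma$. So $\sigma'$ has at most $d_H(\sigma,\sigma')+1$ cycles. After Step 4, the paths therefore miss $O(\sqrt{nK}+1)$ edges of $\sigma$ in expectation.

*Repair.* Let $L$ be the cost of the paths after Step 4, and let $L_0=\sum_uw(u,V_{X'_u})$. Block $i$ receives at most $n_i$ kept arcs, so $L\le L_0+2bC^*$. The terms of $L_0$ are independent and lie in $[0,C^*/2]$. Hence $L_0$ has mean at most $B$ and variance at most $BC^*/2$.

Put $B'=B-\frac32C^*\ge B/4$. Step 5 stops once the paths cost at most $B'$, and deleting the $j$ longest edges leaves cost at most $(1-j/n)L$. So it deletes at most $1+4n(L-B')_+/B$ edges. In expectation this is $1+O(n/\sqrt c+nb/c)=O(n\xi^{1/2})$.

By Equation 2, $W(\mu)=O(\sqrt{K/n}+\xi^{1/2})$, which is the stated bound. ∎

The guarantee transfers to the collision rate $p_\mu(\rho)$ of Lo et al., the probability that two independent draws are at distance below $\rho$. The triangle inequality and Markov's inequality give $p_\mu(\rho)\le p_{\mathrm{unif}}(\rho+t)+2W(\mu)/t$ for all $t>0$. The same holds with the two samplers exchanged.

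### 6.3 Limits in general metrics

In a general metric, Theorem 6.1 needs $c\gg\ln n$, and Theorem 5.2 loses a logarithm in the exponent. The next theorem shows that the first logarithm is necessary, and that the second is necessary for counting.

**Theorem 6.4 (Lower bound in general metrics).** There is an absolute constant $\kappa>0$ such that the following holds for every admissible $c(n)$. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm does either of the following on all large instances with $c(n)\le c\le2c(n)$.

1. Sample a tour with $W(\mu)\le\kappa\min\{1,\ (\ln\nu)/c(n)\}$.
2. Return, with probability $2/3$, a number between $e^{-\kappa\nu\ln\nu}N_c$ and $e^{\kappa\nu\ln\nu}N_{c+\kappa}$.

Appendix C contains the proof. The second part also shows that the shift $3/2$ in Theorem 5.2 cannot be made arbitrarily small.

## 7 Conclusion

We have bounded how closely polynomial time can imitate the optimal sampler for D-TSP. Hitting every feasible tour costs a factor $\exp((n/c)^{1\pm o(1)})$, even in the plane, and no polynomial-size network avoids it unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$. Matching the uniform law up to a small fraction of the edges is much easier. One convex program achieves it once $c$ is large in the plane, or large compared with $\ln n$ in general.

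Three gaps remain. Our bounds on $\ln\Delta$ differ by a factor $(n/c)^{\varepsilon}$ for arbitrarily small $\varepsilon$. In general metrics we locate the tolerance at which the Jaccard error starts to vanish, but not its rate of decay. In the plane, we do not know whether that error can be made arbitrarily small at a fixed tolerance.

## References

- S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. 1998. Proof verification and the hardness of approximation problems. *J. ACM* 45.
- A. Barvinok. 2013. Partition functions for dense instances of combinatorial enumeration problems. arXiv:1305.2533.
- N. Christofides. 1976. Worst-case analysis of a new heuristic for the travelling salesman problem. Report 388, Carnegie Mellon University.
- I. Csiszár. 1975. I-divergence geometry of probability distributions and minimization problems. *Ann. Probab.* 3.
- A. Drucker. 2013. Nondeterministic direct product reductions and the success probability of SAT solvers. *FOCS*.
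- M. Dyer, A. Frieze, and M. Jerrum. 1998. Approximately counting Hamilton paths and cycles in dense graphs. *SIAM J. Comput.* 27.
- G. P. Egorychev. 1981. The solution of van der Waerden's problem for permanents. *Adv. Math.* 42.
- D. I. Falikman. 1981. Proof of the van der Waerden conjecture regarding the permanent of a doubly stochastic matrix. *Math. Notes* 29.
- D. Foata and M.-P. Schützenberger. 1970. *Théorie géométrique des polynômes eulériens*. Lecture Notes in Mathematics 138.
- G. N. Frederickson. 1979. Approximation algorithms for some postman problems. *J. ACM* 26.
- S. Goldwasser and M. Sipser. 1986. Private coins versus public coins in interactive proof systems. *STOC*.
- M. Goswami, V. Livanos, P. Manurangsi, A. Merino, G. Park, and A. Srinivasan. 2026. The power of sampling for finding far-apart bases in matroids. arXiv:2611.27934.
- A. Itai, C. H. Papadimitriou, and J. L. Szwarcfiter. 1982. Hamilton paths in grid graphs. *SIAM J. Comput.* 11.
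- M. Jerrum and A. Sinclair. 1989. Approximating the permanent. *SIAM J. Comput.* 18.
- M. Jerrum, A. Sinclair, and E. Vigoda. 2004. A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries. *J. ACM* 51.
- M. Jerrum, L. Valiant, and V. Vazirani. 1986. Random generation of combinatorial structures from a uniform distribution. *Theoret. Comput. Sci.* 43.
- D. Karger, R. Motwani, and G. D. S. Ramkumar. 1997. On approximating the longest path in a graph. *Algorithmica* 18.
- S.-Y. Lo, C.-K. Wang, K.-L. Chen, and H.-T. Yang. 2026. The optimal sampler for diverse TSP solutions: Characterization, limits, and learning. arXiv:2610.28994.
- K. Marton. 1986. A simple proof of the blowing-up lemma. *IEEE Trans. Inform. Theory* 32.
- C. H. Papadimitriou and M. Yannakakis. 1993. The traveling salesman problem with distances one and two. *Math. Oper. Res.* 18.
- R. Paturi and P. Pudlák. 2010. On the complexity of circuit satisfiability. *STOC*.
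- M. Singh and N. K. Vishnoi. 2014. Entropy, optimization and counting. *STOC*. arXiv:1304.8108.
- R. Sinkhorn. 1964. A relationship between arbitrary positive matrices and doubly stochastic matrices. *Ann. Math. Statist.* 35.
- K. Talwar. 2019. Computational separations between sampling and optimization. arXiv:1911.02074.
- N. K. Vishnoi. 2012. A permanent approach to the traveling salesman problem. *FOCS*.
- T. Y. Wu, D. Reichman, and N. Itty. 2026. A randomized subexponential algorithm for TSP with arbitrary real weights. arXiv:2612.29550.

## A The reservoir

Given $B>0$ and $h\ge100$, put $\delta=64B/h$. A *reservoir* $U$ has $h$ cities and diameter at most $\delta$. We use two kinds, each with a rate $\theta$. A subscript $U$ refers to the metric on $U$ alone.

- A *line reservoir* has collinear cities at spacing $\delta/h$. Here $C^*_U\le2\delta$, and we set $\theta=1/\delta$.
- A *cluster reservoir* has $m$ clusters of nearly equal size, where $100\le m\le h$. Distances are $\delta/h$ inside a cluster and $\delta$ between clusters. Here $C^*_U\le(m+1)\delta$, and we set $\theta=(\ln m)/(2\delta)$.

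**Lemma A.1.** $F_U(x-y)\le e^{-\theta y}F_U(x)$ whenever $0\le x\le B$ and $y\ge0$.

*Proof.* We bound $F_U(B)$ through the product of the row sums, using $h^h\le e^hh!$.

For the line, take $\beta=64/\delta$. Each row sum is at most $1+h/32\le3h/64$, so

$$F_U(B)\le e^h(3h/64)^h\le(3e^2/64)^h\,h!\le e^{-h}h!.$$

For the clusters, take $\beta=(\ln m)/\delta$. Each row sum is at most $3h/m$, so

$$F_U(B)\le m^{h/64}(3h/m)^h\le m^{-h/2}h!.$$

In both cases $F_U(B)\le e^{-\theta h\delta}h!$, whereas $F_U(h\delta)=h!$. So $\ln F_U$ has average slope at least $\theta$ on $[B,h\delta]$. By concavity, the same holds on every subinterval of $[0,B]$. If $x-y<0$, the claim is trivial. ∎

## B The planar instance

**Construction.** A grid graph is a finite subset of $\mathbb Z^2$ with edges between points at distance one. Deciding whether it is Hamiltonian is NP-complete, by a reduction that converts Hamiltonian cycles back into witnesses in polynomial time [Itai et al. 1982].

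Decrease $\varepsilon$ if necessary, so that it is rational and $c(n)\le n^{1-\varepsilon}$. Fix $\alpha=10^{-5}$. For a large integer $s$, put

$$n=\lceil s^{3/\varepsilon^2}\rceil,\qquad t=\lceil\nu^{1-\varepsilon}\rceil.$$

Then $\nu^\varepsilon\ge s^3$, so $s^2t\ln n=o(\nu)$.

Let $G_1,\dots,G_t$ be Hamiltonian grid graphs with at most $s$ vertices each. Let $u_i$ be the leftmost vertex in the lowest row of $G_i$. It has only two possible neighbours, so every Hamiltonian cycle uses the edge from $u_i$ to $v_i=u_i+(1,0)$. Translate $G_i$ so that $u_i=(2si,2)$.

The core $Q$ consists of these graphs, the connectors $(2si,1)$ and $(2si+1,1)$, and the lattice points on the boundary of $[0,2s(t+1)]\times[-2,0]$. Its size $q$ is at most $11st$. The only unit edges leaving $G_i$ join $u_i$ and $v_i$ to their connectors. Walking around the rectangle, with a detour through each $G_i$, gives a tour of $Q$ of cost $q$, which is optimal.

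Put $B=c(n)q$ and $h=n-q\ge n/2$. Then $\delta\le128q/\nu<1$. Add the line reservoir $U=\{(j\delta/h,-2):1\le j\le h\}$. It lies on an edge of the tour just described, so $C^*=q$ and $B=c(n)C^*$.

**Structure.** Write $\pi_Q$ and $\pi_U$ for the shortcuts of a tour $\pi$ to $Q$ and $U$. Call $\pi$ *good* if $C(\pi_Q)<q+\alpha t$. We claim that all but an $e^{-\Omega(\nu/s)}=n^{-\omega(1)}$ fraction of $\Omega_c$ is good.

Any tour of $U$ can be spliced into the optimal tour of $Q$ at $(0,-2)$, at extra cost at most $2\delta$. Distinct tours of $U$ give distinct results. By Theorem 4.3,

$$N_c\ \ge\ N_U(B-q-2\delta)\ \ge\ (3n)^{-7}F_U(B-q-5\delta).$$

A tour $\pi$ has at most $q$ maximal runs inside $U$. Let $I$ be their total cost. Then $C(\pi_U)\le I+q\delta$ and $C(\pi_Q)\le C(\pi)-I+q\delta$. So a feasible tour that is not good has $C(\pi_U)\le B-q-\alpha t+2q\delta$. At most $n^q$ tours share a given $\pi_U$.

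We have $(2q+5)\delta=O(s^2t^2/\nu)=o(t)$. By Equation 3 and Lemma A.1, the fraction of feasible tours that are not good is therefore at most

$$(3n)^7\,n^q\,e^{-\alpha t/(2\delta)}.$$

Here $t/\delta=\Omega(\nu/s)$ and $q\ln n=o(\nu/s)$, which proves the claim.

Non-unit edges of $Q$ have length at least $\sqrt2$. So for a good tour, $\pi_Q$ has fewer than $2.5\alpha t$ of them, and they touch fewer than $5\alpha t$ of the graphs. In every other $G_i$, the tour $\pi_Q$ traces a Hamiltonian path from $u_i$ to $v_i$. A good tour thus reveals Hamiltonian cycles in all but $5\alpha t$ of the graphs.

**Proof of Theorem 5.3.** In both reductions, we run the sampler under its time bound, abort if the construction is undefined, and check the cycles it reveals.

For the second part, take all $G_i$ equal to a given grid graph. If it is Hamiltonian, the sampler returns a good tour with inverse-polynomial probability, and we find a Hamiltonian cycle. Hence $\mathrm{NP}=\mathrm{RP}$.

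For the first part, let $r=10^6$ and $T=rt$. Given $T$ formulas of length $\ell$, split them into $t$ groups of $r$. Guess uniformly the number $k_i\in\{0,\dots,r\}$ of satisfiable formulas in each group. Reduce the statement "at least $k_i$ formulas of group $i$ are satisfiable" to a grid graph $G_i$. We take $s=\mathrm{poly}(\ell)$ to be a bound on the sizes of these graphs, so that $n$ and $T$ are also polynomial in $\ell$.

With probability $(r+1)^{-t}$ all guesses are right. Then every $G_i$ is Hamiltonian, and a Hamiltonian cycle of $G_i$ identifies exactly the satisfiable formulas of group $i$. A sampler with $\Delta\le e^t$ returns a good tour with probability at least $e^{-t}/2$. Guess the answers in the at most $5\alpha t$ unsolved groups. All $T$ answers are then correct with probability at least

$$(r+1)^{-t}\cdot\tfrac12e^{-t}\cdot2^{-5\alpha T}\ \ge\ e^{-T/10^4}.$$

Lemma D.1 gives $\mathrm{SAT}\in\mathrm{coNP/poly}$. ∎

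## C The instance for general metrics

We start from the following gap problem. There are constants $\alpha\in(0,1)$ and $d_0$ such that, for connected $q$-vertex graphs $G$ of maximum degree at most $d_0$, it is NP-hard to distinguish two cases:

- $G$ is Hamiltonian;
- every cyclic ordering of its vertices uses at least $\alpha q$ non-edges.

This is the reduction of Papadimitriou and Yannakakis [1993] combined with the PCP theorem [Arora et al. 1998]; see also Karger et al. [1997].

**Construction.** Let $\kappa_0>0$ be a small constant, and let $\varphi(n)=\min\{n/2,\ \kappa_0\nu\ln\nu\}$. Since $c(n)$ is non-decreasing, $\varphi(n)\le2\varphi(n-1)$ for large $n$. So we can choose $n$ with $q\le\varphi(n)\le3q$, and then $n=\mathrm{poly}(q)$.

The core $Q$ is the shortest-path metric of $G$. Put $B=5q\,c(n)$ and $h=n-q$. Add a cluster reservoir $U$ with $m=\lceil\sqrt\nu\rceil$, and let all distances between $Q$ and $U$ equal $q$. Then

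$$\delta\le\frac{640q}\nu,\qquad(m+1)\delta=o(q),\qquad\theta\ge\frac{\nu\ln\nu}{2560\,q}\ge\frac1{2560\,\kappa_0}.$$

This is a metric with $3q-1\le C^*\le5q$, so $c(n)\le c\le2c(n)$.

**Structure.** Put $x_0=B-3q-2(m+1)\delta$ and $M=(3n)^{-7}F_U(x_0)$. If $G$ is Hamiltonian, each tour of $U$ of cost at most $B-3q$ extends to a different feasible tour. In that case Theorem 4.3 gives $N_c\ge M$.

Put $g=\alpha q/4$. Call a tour *bad* if it has fewer than $q-1-g$ edges of $G$. We claim that, for any $G$, at most $e^{-\theta g/4}M$ bad tours cost at most $B+g/8$.

Orient a tour $\pi$ and suppose it has $r$ maximal runs in $Q$. Concatenating them gives an ordering of $Q$, whose cost as a path is $q-1+j$ for an integer $j\ge0$. Put $f=j+(r-1)q/2$. Since $\delta\le q/2$,

$$C(\pi)\ \ge\ 2rq+\bigl(q-1+j-(r-1)q\bigr)+\bigl(C(\pi_U)-r\delta\bigr)\ \ge\ 3q-1-\delta+f+C(\pi_U).$$

If $f<g$, then $r=1$ and $j<g$, so $\pi$ is not bad. A bad tour of cost at most $B+g/8$ therefore satisfies

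$$C(\pi_U)\ \le\ x_0+g/8+o(q)-f\ \le\ x_0-g/3-f/2.$$

There are at most $q(2d_0)^{q+j}$ orderings of cost $q-1+j$, since each is encoded by a walk in $G$ with some of its steps marked. The tour is determined by this ordering, the oriented tour $\pi_U$, and its $r$ arcs from $Q$ to $U$. By Equation 3 and Lemma A.1, the number of tours in the claim is at most

$$F_U(x_0)\,e^{-\theta g/3}\sum_{r\ge1}\sum_{j\ge0}q\,n^{2r}(2d_0)^{q+j}\,e^{-\theta j/2-\theta(r-1)q/4}.$$

Choose $\kappa_0$ small, so that $\theta$ is large in terms of $\alpha$ and $d_0$. Then both geometric series have ratio at most $1/2$, and the total is at most

$$4qn^2(2d_0)^qe^{-\theta g/3}F_U(x_0)\ \le\ e^{-\theta g/4}M.$$

**Proof of Theorem 6.4.** In the second case of the gap problem, every tour has at most $(1-\alpha)q$ edges of $G$, and so every tour is bad.

For sampling, suppose $G$ is Hamiltonian and $W(\mu)\le\alpha q/(4n)$. A uniform feasible tour is bad with probability $o(1)$. By Equation 2 and Markov's inequality, the coupled sample misses at most $\alpha q/2$ of its edges with probability at least $1/2$. So with probability $1/2-o(1)$, the sample has more than $(1-\alpha)q$ edges of $G$. This solves the gap problem with one-sided error. Since $q/n\ge\varphi(n)/(3n)$, the first part follows.

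For counting, a Hamiltonian $G$ gives $N_c\ge M$. In the other case, $g/8\ge\alpha C^*/160$ and the claim give

$$N_{c+\alpha/160}\ \le\ e^{-\theta g/4}M\ \le\ \exp\Bigl(-\frac{\alpha\,\nu\ln\nu}{40960}\Bigr)M.$$

Step 1 of Section 5.1, applied to $U$ with budget $x_0$, estimates $M$ within a constant factor. An estimator with $\kappa\le\alpha/10^5$ therefore separates the two cases. This gives $\mathrm{NP}\subseteq\mathrm{BPP}$, and hence $\mathrm{NP}=\mathrm{RP}$. ∎

## D The direct product lemma

The following is a form of the direct product theorem of Drucker [2013], and we claim no novelty for it. We include a proof for the parameters used above.

**Lemma D.1.** Let $\eta=10^{-4}$, let $L$ be a language, and let $T=T(\ell)\ge2$ be even and polynomially bounded. Suppose polynomial-size randomized circuits compute $(L(x_1),\dots,L(x_T))$ with probability at least $e^{-\eta T}$ for all $x_1,\dots,x_T\in\{0,1\}^\ell$. Then $L\in\mathrm{coNP/poly}$.

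*Proof.* Fix $2T$ strings $x_j^0,x_j^1$. Draw $z\in\{0,1\}^T$ uniformly, and run the circuit on $(x_j^{z_j})_j$. Let $E_j$ be the event that output $j$ is correct, and put $E_I=\bigcap_{j\in I}E_j$. Then $\Pr[E_I]\ge e^{-\eta T}$ for every $I$.

Choose $i$ uniformly from $\{0,\dots,T/2-1\}$, a uniform set $I$ of $i$ indices, and a uniform $j\notin I$. Telescoping along a random ordering of the indices gives

$$\mathbb E_{I,j}\bigl[-\ln\Pr[E_j\mid E_I]\bigr]\le2\eta.$$

Given $E_I$, the law of $z$ has divergence at most $\eta T$ from uniform, and this bounds the sum of the divergences of its coordinates. Pinsker's inequality then gives

$$\mathbb E_{I,j}\bigl(\Pr[z_j=1\mid E_I]-\tfrac12\bigr)^2\le\eta.$$

By Markov's inequality, with probability at least $1-440\eta>0.9$ over $(I,j)$, both $\Pr[E_j\mid E_I]\ge0.95$ and $\Pr[z_j=1\mid E_I]\in[0.45,0.55]$. For such a pair, define

$$p_0=\Pr[E_I,\ z_j=0]>0,\qquad p_1=\Pr[E_I,\ z_j=1,\ \text{output }j\text{ is }0].$$

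If $x_j^1\notin L$, then $p_1\ge2p_0/3$. If $x_j^1\in L$, then $p_1\le p_0/9$.

The number $p_0$ does not depend on $x_j^1$. Hard-wire $p_0$, $I$, $j$, the other $2T-1$ strings and their correct answers. Then $p_1$ is the acceptance probability of a polynomial-size circuit built from $x_j^1$. The lower-bound protocol of Goldwasser and Sipser [1986], with its coins fixed non-uniformly, gives a polynomial-size nondeterministic circuit that accepts when $p_1\ge2p_0/3$ and rejects when $p_1\le p_0/9$.

Now draw the $2T$ strings independently from an arbitrary distribution. By averaging, some choice of the hard-wired data gives a circuit that agrees with the complement of $L$ with probability at least $0.9$ under that distribution. The size bound does not depend on the distribution.

By the minimax theorem, some distribution over such circuits is correct with probability at least $0.9$ on every input. A majority of $O(\ell)$ suitably chosen circuits is therefore correct on all inputs. Majority is monotone, so the result is again a nondeterministic circuit. ∎
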